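# The Relative Risk of Pretesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A researcher who estimates many parameters has to pick a regularized estimator without knowing how the parameters are distributed. This article asks by what factor that choice can inflate mean squared error when the regularization parameter is tuned optimally. In the normal means model, the answer singles out the pretest estimator. For every distribution of the means, tuned pretest has at most twice the risk of any estimator with a monotone shrinkage factor, and the constant is sharp. This class includes ridge, lasso, elastic net, SCAD and the horseshoe. The factor tends to one as the best attainable risk tends to zero. For symmetric unimodal distributions it does so even against the posterior mean. Both rates are found with exact constants. Every other scale-equivariant family in the class can lose an unbounded factor, whose logarithmic growth is also determined exactly. The robustness often attributed to lasso concerns differences of risks: lasso, pretest and ridge have worst-case regrets of about $0.351$, $1/2$ and $1$ against the best of the three.

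## 1. Introduction

Studies of neighborhood effects, teacher effects or subgroup treatment effects produce long lists of noisy estimates, which are then commonly shrunk. Abadie and Kasy (2017) compare three ways of doing so: ridge, lasso and pretest, each at its best regularization parameter. Within a spike-and-normal family of distributions, they find that each method wins somewhere. Pretest does well when true zeros are well separated from the other effects, and lasso is the robust choice. They also observe that the optimal shrinkage function has no thresholding region, and they raise the question of whether thresholding is appropriate at all.

A researcher who does not trust the parametric family will want to know how much each method can lose. Is there a method whose risk, after tuning, is never much more than that of its competitors, whatever the distribution of the effects?

**Setup.** We observe $X_i\sim N(\mu_i,1)$ and estimate $\mu_i$ by $m(X_i)$. The competitors are all functions $m(x)=\kappa(|x|)x$ whose shrinkage factor $\kappa$ is nondecreasing with values in $[0,1]$. The benchmark chooses $\kappa$ from this infinite-dimensional class with full knowledge of the distribution of the $\mu_i$.

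**The relative risk of pretest.** Pretest, with its single tuning parameter, always has at most twice the benchmark risk. No sparsity, separation or moment condition on the $\mu_i$ is needed. The worst case is $\mu_i\sim N(0,1)$.

The guarantee improves when there is much to gain from shrinkage. If the benchmark risk is at most $r$, the worst ratio is
$$1+(1+o(1))\sqrt{\frac{\log\log(1/r)}{\log(1/r)}}\qquad\text{as } r\to0 .$$
For symmetric unimodal distributions, the benchmark can be taken to be the best of all estimators. The worst ratio is then $1+(3/2+o(1))/\log(1/r)$.

**The relative risk of other estimators.** Among families in the class whose regularization parameter is measured in the units of the data, pretest is the only one with a bounded ratio. Lasso, SCAD, MCP and the garrote can each have risk about $2r\log(1/r)$ when pretest has risk $r$. If losses are measured by differences of risks, however, lasso is the safest of the three methods. This extends the finding of Abadie and Kasy to all distributions.

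**Roadmap.** Section 2 gives the setup and reviews related work. Section 3 treats pretest, and Section 4 the other estimators. Section 5 discusses data-driven tuning and rules with several thresholds. Section 6 concludes. Proofs are in the appendix.

## 2. Setup

Unless stated otherwise, $X=\mu+Z$ with $Z\sim N(0,1)$. The standard normal density and distribution function are $\phi$ and $\Phi$.

**Componentwise estimators.** Let
$$\mathcal M=\{m:\ m(x)=\kappa(|x|)\,x,\ \ \kappa:[0,\infty)\to[0,1]\text{ nondecreasing}\}.$$
An estimator in $\mathcal M$ shrinks towards zero, and shrinks larger observations by a weakly smaller proportion. For $\lambda\in[0,\infty]$, ridge, lasso and pretest are
$$m_R(x,\lambda)=\frac{x}{1+\lambda},\qquad m_L(x,\lambda)=\operatorname{sign}(x)(|x|-\lambda)_+,\qquad h_\lambda(x)=x\,1(|x|>\lambda).$$

**Loss and risk.** Componentwise risk is $R(m,\mu)=E_\mu[(m(X)-\mu)^2]$. For a distribution $\pi$ of $\mu$, integrated risk is $\bar R(m,\pi)=\int R(m,\mu)\,d\pi(\mu)$. Compound risk for a fixed vector $(\mu_1,\dots,\mu_n)$ is the case in which $\pi$ is its empirical distribution. Statements about all $\pi$ therefore cover every vector of means, for every $n$.

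**Regularization parameter.** Let $R_{PT}(\pi)=\inf_\lambda\bar R(h_\lambda,\pi)$, and define $R_R(\pi)$ and $R_L(\pi)$ likewise. The two benchmarks are
$$R_{\mathcal M}(\pi)=\inf_{m\in\mathcal M}\bar R(m,\pi),\qquad v(\pi)=\inf_{m\text{ measurable}}\bar R(m,\pi).$$
The second is attained by the posterior mean $m^*_\pi$. Clearly $v\le R_{\mathcal M}\le\min\{R_R,R_L,R_{PT}\}$, and each of these quantities is at most one.

### 2.1 Examples

Besides ridge, lasso and pretest, $\mathcal M$ contains the componentwise versions of the elastic net, the adaptive lasso, the nonnegative garrote, SCAD and MCP.

It also contains the posterior mean under every prior of the form $\mu\mid\sigma\sim N(0,\sigma^2)$ with $\sigma\ge0$ random. For such a prior, $\kappa(|x|)=E[\sigma^2/(1+\sigma^2)\mid X=x]$. This is nondecreasing because $N(0,1+\sigma^2)$ has a monotone likelihood ratio in $|x|$. These normal scale mixtures include the Laplace, Student, horseshoe and centered spike-and-normal priors.

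A larger class of distributions is $\mathcal U$, the symmetric unimodal ones. These are the mixtures of uniform distributions on $[-a,a]$, $a\ge0$, where $a=0$ gives a point mass at zero.

### 2.2 Statistical literature

The closest work is Johnson, Lin, Ungar, Foster and Stine (2015), who compare pretest with lasso. They show that lasso can be worse by an unbounded factor. In the other direction, they give a bound of the form $1+C/\lambda$ against lasso with threshold $\lambda$, and they report an overall numerical bound of $1.8$. They also use the device of matching two estimators by their risk at zero, which I adopt in Section 3.2. Here the single competitor is replaced by all of $\mathcal M$, or by the posterior mean, and the constants are sharp for those benchmarks.

Donoho and Johnstone (1994) compare thresholding with the ideal risk $\min(\mu^2,1)$ of an oracle who knows each $|\mu_i|$. Against that oracle, both lasso and pretest lose a logarithmic factor. The lasso case of Theorem 3 is essentially a consequence of their calculations. Droge (1998) studies minimax regret against oracles of this kind. Jiang and Zhang (2013) attain the risk of the best soft threshold adaptively. Guo, Weng and Maleki (2022) compare the three methods by their maximum risk over sparse classes, to second order. The comparisons in the present article hold for each distribution separately.

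Constant-factor comparisons of selection and shrinkage are known for estimators that are linear in the outcomes. See Dhillon, Foster, Kakade and Ungar (2013) and Kim, Fu, Bartlett, Lee and Wu (2026) on principal component regression. Peng and Yang (2022) and Xu and Zhang (2022) compare selection and averaging of nested models, where a factor of two appears when the regressors are ordered by importance. In those problems the order in which coordinates enter does not depend on the noise. Pretest selects on the same noise that enters its estimates, and controlling this dependence is the main step below. A factor of two for randomized decisions is also familiar from Cover and Hart (1967).

## 3. The relative risk of pretest

### 3.1 A general bound

Any $m\in\mathcal M$ can be turned into a pretest. Draw $U$ uniformly from $[1/4,3/4]$, independently of the data. Keep $X$ if its shrinkage factor exceeds $U$, and report zero otherwise. This randomizes the rule of Carvalho, Polson and Scott (2010), who declare a signal when the factor exceeds $1/2$.

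**Theorem 1 (Factor of two).** *Let $m\in\mathcal M$ have shrinkage factor $\kappa$, and let $\Lambda=\inf\{x\ge0:\kappa(x)>U\}$, with $\inf\emptyset=\infty$. Suppose $Z$ has a symmetric unimodal density and finite variance. Then*
$$E_U\big[R(h_\Lambda,\mu)\big]\le 2R(m,\mu)\qquad\text{for every }\mu. \tag{1}$$
*Consequently $R_{PT}(\pi)\le 2R_{\mathcal M}(\pi)$ for every $\pi$. With standard normal noise, equality holds at $\pi=N(0,1)$.*

The distribution of $\Lambda$ depends on neither $\mu$ nor the law of $Z$. Inequality (1) can therefore be averaged over components with different and unknown noise distributions. In particular, the bound holds under heteroskedasticity.

When $\pi$ is a normal scale mixture, $m^*_\pi\in\mathcal M$, and so $R_{PT}(\pi)\le2v(\pi)$. For such distributions, no estimator has less than half the risk of tuned pretest.

### 3.2 When shrinkage matters most

In the worst case of Theorem 1, optimal shrinkage removes only half of the risk of the unregularized estimator. The next result concerns settings where it removes most of that risk.

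**Theorem 2 (Uniform efficiency at small risk).** *As $r\downarrow0$,*

$$\text{(i)}\qquad \sup_{\pi:\ 0<R_{\mathcal M}(\pi)\le r}\ \frac{R_{PT}(\pi)}{R_{\mathcal M}(\pi)}=1+(1+o(1))\sqrt{\frac{\log\log(1/r)}{\log(1/r)}},$$

$$\text{(ii)}\qquad \sup_{\pi\in\mathcal U:\ 0<v(\pi)\le r}\ \frac{R_{PT}(\pi)}{v(\pi)}=1+\frac{3/2+o(1)}{\log(1/r)}.$$

Part (ii) answers the question about thresholding for symmetric unimodal effects. A single hard threshold is asymptotically as good as the optimal shrinkage function, uniformly over $\mathcal U$. This class has no gap between small and large effects, and it does not require any true zeros. Since $R_{PT}\le1$, part (ii) also shows that $R_{PT}\le Cv$ on all of $\mathcal U$, for a universal constant $C$.

Some restriction on $\pi$ is needed in (ii). If $\pi$ is uniform on $\{-a,a\}$ and $a\to\infty$, then $v\to0$ while $R_{PT}=1$.

Part (i) rests on a componentwise inequality. As $\lambda\to\infty$, uniformly over $m\in\mathcal M$ with $R(m,0)=R(h_\lambda,0)$,
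$$R(h_\lambda,\mu)\le\Big(1+(2+o(1))\frac{\sqrt{\log\lambda}}{\lambda}\Big)R(m,\mu)\qquad\text{for every }\mu. \tag{2}$$
Pretest is often criticized for the peak in its risk near the threshold (see Leeb and Pötscher, 2005). Constrained risk inequalities such as that of Brown and Low (1996) show that low risk at zero forces a peak somewhere. Inequality (2) says that, within $\mathcal M$, it forces nearly the entire risk function of pretest as a lower bound.

## 4. The relative risk of other estimators

### 4.1 Scale families

It is natural to look for a compromise between lasso and pretest that improves on the factor of two. Call
$$m(x,\lambda)=\kappa(|x|/\lambda)\,x$$
a *scale family* if $\kappa$ is nondecreasing with $\kappa(0+)=0$ and $\kappa(\infty)=1$. Set $m(x,0)=x$ and $m(x,\infty)=0$. These are the odd families that move monotonically from $x$ to $0$ and satisfy $m(ax,a\lambda)=a\,m(x,\lambda)$ for $a>0$. Write $R_m(\pi)=\inf_\lambda\bar R(m(\cdot,\lambda),\pi)$.

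If $\kappa$ vanishes near zero, rescale $\lambda$ so that $\inf\{x:\kappa(x)>0\}=1$, and let
$$c=\sup_{x>1}\,\{x-m(x,1)\}.$$
This is the largest amount of shrinkage applied to an observation that survives the threshold. If $\kappa$ is positive on $(0,\infty)$, let $c=\infty$.

**Theorem 3 (Every other scale family has unbounded relative risk).** *For every scale family,*
$$\lim_{r\downarrow0}\ \frac{\sup\{R_m(\pi):R_{PT}(\pi)\le r\}}{r\log(1/r)}=2c^2 .$$
*Hence $\sup_\pi R_m(\pi)/R_{\mathcal M}(\pi)$ equals $2$ for pretest, and is infinite for every scale family that does not equal pretest almost everywhere.*

Lasso, the adaptive lasso, the garrote, SCAD and MCP all have $c=1$. Removing the bias for very large observations, as the last four do, therefore leaves the leading term unchanged. Continuity in $x$, one of the properties recommended by Fan and Li (2001), forces $c\ge1$.

### 4.2 Absolute regret

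The large ratios in Theorem 3 occur where risks are small. The ranking changes if we look at differences. Let $R_{\min}=\min\{R_R,R_L,R_{PT}\}$, and let $\lambda_0\approx0.593$ be the unique positive solution of $\lambda^2=E[(|Z|-\lambda)_+^2]$.

**Theorem 4 (Worst-case regret).** *With suprema over all $\pi$,*
$$\sup(R_L-R_{\min})=\lambda_0^2\approx0.351,\qquad \sup(R_{PT}-R_{\min})=\tfrac12,\qquad \sup(R_R-R_{\min})=1 .$$

Lasso is thus the minimax choice among the three when regret is measured in units of the noise variance. Pretest is the minimax choice when regret is measured as a share of attainable risk.

## 5. Discussion and Extensions

### 5.1 Data-driven choice of regularization parameters

The construction in Theorem 1 needs no oracle, and it applies to many data-driven estimators in finite samples.

**Corollary 1 (Data-driven shrinkage).** *Let $X_1,\dots,X_n$ be independent, with noise as in Theorem 1. Let $\hat\mu_i=\kappa_iX_i$, where $\kappa_i=\kappa_i(|X_i|,X_{-i})\in[0,1]$ is nondecreasing in its first argument. Then, for every $i$ and every vector of means, $X_i1(\kappa_i>U)$ has at most twice the mean squared error of $\hat\mu_i$.*

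This covers the positive-part James–Stein estimator. It also covers posterior means when the $\mu_i$ are independent $N(0,\sigma_i^2)$ given $(\sigma_1,\dots,\sigma_n)$, under any joint prior on the scales.

The thresholds in Corollary 1 may vary with $i$. A common threshold can be chosen by the selector suggested in the conclusion of Abadie and Kasy (2017). Take a pilot estimate $\tilde\mu_i$ of $m_\pi^*(X_i)$, such as that of Jiang and Zhang (2009), and let $\hat\lambda$ minimize $\sum_i(h_\lambda(X_i)-\tilde\mu_i)^2$.

**Proposition 1 (A common threshold).** *Let $(\mu_i,X_i)$ be i.i.d. with $\mu_i\sim\pi$, and let $\delta^2=n^{-1}\sum_iE[(\tilde\mu_i-m^*_\pi(X_i))^2]$. Then*
$$\frac1n\sum_iE[(h_{\hat\lambda}(X_i)-\mu_i)^2]\le\big(\sqrt{R_{PT}(\pi)}+2\delta\big)^2 .$$

The oracle risk is therefore attained up to a factor $1+o(1)$ whenever $\delta^2=o(R_{PT}(\pi))$.

### 5.2 More than one threshold

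Pretest uses two shrinkage factors, zero and one. For a finite set $A\subset[0,1]$, let $R_A(\pi)$ be the infimum of risk over members of $\mathcal M$ whose factor takes values in $A$. If $A$ has $J$ elements, there are $J-1$ thresholds to tune.

**Proposition 2 (The value of additional thresholds).** *For $J\ge2$ and $\theta=90^\circ/J$,*
$$\min_{|A|=J}\ \sup_\pi\frac{R_A(\pi)}{R_{\mathcal M}(\pi)}=\frac1{\cos^2\theta}.$$
*The minimum is attained by the levels $(1+y_j)/2$, where $y_j=\cos((2j-1)\theta)/\cos\theta$ for $j=1,\dots,J$.*

For $J=3$ the levels are $0$, $1/2$ and $1$. A tuned rule that drops, halves or keeps each estimate is always within a factor $4/3$ of the best member of $\mathcal M$.

## 6. Conclusion

Tuned pretest is within a factor of two of every monotone shrinkage rule, for every distribution of effects. It is asymptotically efficient within that class when the gains from shrinkage are large. No other scale family has either property.

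These results have limits. The rates in Theorems 2 and 3 are logarithmic, so they need not be good numerical approximations at moderate sparsity. I have not determined the best constant in $R_{PT}\le Cv$ over all of $\mathcal U$. Finally, the analysis concerns componentwise estimation under squared error, and it does not address inference or regression with non-orthogonal regressors.

## Appendix

### A.1 Risk formulas

In Sections A.1 and A.2, $m(x)=\kappa(|x|)x$ with $\kappa$ measurable and $0\le\kappa\le1$. Monotonicity is assumed only where stated. Risk is even in $\mu$, so we take $\mu\ge0$. For $x>0$, define
$$\alpha(x)=\mu x[\phi(x-\mu)-\phi(x+\mu)],\qquad \beta(x)=x(x-\mu)\phi(x-\mu)+x(x+\mu)\phi(x+\mu),$$
and $\tau(x)=\alpha(x)+\beta(x)=x^2[\phi(x-\mu)+\phi(x+\mu)]$.

Then $\alpha\ge0$, $\int_0^\infty\alpha=\mu^2$ and $\int_0^\infty\beta=1$. The ratio $\alpha/\tau=\mu\tanh(\mu x)/x$ is nonincreasing in $x$. At $\mu=0$ we have $\alpha=0$, and $\beta$ equals $\beta_0(x)=2x^2\phi(x)$. Expanding the square gives
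$$R(m,\mu)=\int_0^\infty[(1-\kappa)^2\alpha+\kappa^2\beta]\,dx. \tag{A.1}$$
Integration by parts gives
$$B(b):=\int_b^\infty\beta=b[\phi(b-\mu)+\phi(b+\mu)]+P_\mu(|X|>b),\qquad R(h_\lambda,\mu)=\int_0^\lambda\alpha+B(\lambda). \tag{A.2}$$
Since $m^2$ is even,
$$E_\mu[m(X)^2]=e^{-\mu^2/2}E_0[m(X)^2\cosh(\mu X)]\ge e^{-\mu^2/2}R(m,0). \tag{A.3}$$

**Lemma A.1.** *For $b\ge0$, let $T(b)=\int_b^\infty\tau$ and $F(b)=\int_b^\infty[(1-\kappa)^2\alpha+\kappa^2\beta]$.*

*(a) $F(b)\ge B(b)-1$.*

*(b) If $m\in\mathcal M$, then $F(b)\ge B(b)-B(b)^2/T(b)$. In particular, $R(m,\mu)\ge\mu^2/(1+\mu^2)$.*

*(c) $R(h_\lambda,\mu)\ge\min(\mu^2,1)$ for all $\lambda$.*

**Proof.** With $g=1-\kappa$, the integrand of $F$ is $\beta-2g\beta+g^2\tau\ge\beta-\beta^2/\tau$. By Cauchy–Schwarz,
$$\beta^2/\tau\le(x-\mu)^2\phi(x-\mu)+(x+\mu)^2\phi(x+\mu).$$
The right side integrates to one over $(0,\infty)$, which gives (a).

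For (b), let $\bar g=\int_b^\infty g\tau/T(b)$. Since $g$ is nonincreasing and $\beta/\tau$ is nondecreasing, Chebyshev's association inequality gives $\int_b^\infty g\beta\le\bar gB(b)$. Jensen's inequality gives $\int_b^\infty g^2\tau\ge\bar g^2T(b)$. Hence $F\ge B-2\bar gB+\bar g^2T\ge B-B^2/T$. At $b=0$, we have $B=1$ and $T=1+\mu^2$.

For (c), $\partial_\lambda R(h_\lambda,\mu)=\tau(\lambda)\{2\alpha(\lambda)/\tau(\lambda)-1\}$. This changes sign at most once, from positive to negative. The minimum is therefore at $\lambda=0$ or $\lambda=\infty$. $\square$

### A.2 Estimators with the same risk at zero

Let $\lambda\to\infty$, and put
$$W=\lambda^{1/4},\qquad w=\lambda^{-1/2},\qquad I=[\lambda-w,\lambda+w].$$
The symbol $\eta$ denotes any quantity that is $O(\lambda^{-k})$ for every $k$. All error terms are uniform in $m$, and in $\mu$ and $x$ over the stated ranges. We use the standard bound $\phi(z)/\Phi(z)\le1+(-z)_+$.

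Suppose that $|\mu-\lambda|\le W$. Define $\nu=\alpha(\lambda)/\beta_0(\lambda)$ and
$$L(x)=\frac{\nu\beta_0(x)}{\alpha(x)}=\frac{x\sinh(\mu\lambda)}{\lambda\sinh(\mu x)} .$$
The function $L$ is decreasing, with $L(\lambda)=1$. By (A.1),
$$R(m,\mu)+\nu R(m,0)=\int_0^\infty Q_x(\kappa(x))\,dx,\qquad Q_x(k)=(1-k)^2\alpha+k^2(\beta+\nu\beta_0).$$
Completing the square gives $Q_x(k)=Q_x(k^*)+S(k-k^*)^2$, where
$$S=\tau+\nu\beta_0=\alpha(1+L+\beta/\alpha)>0,\qquad k^*=\alpha/S.$$

We have $\beta/\alpha=x/(\mu\tanh(\mu x))-1$ and $wW\to0$. Therefore, on $I$,
$$\alpha=(1+o(1))\lambda^2\phi(\mu-\lambda),\qquad \beta/\alpha=O(W/\lambda),\qquad L=(1+o(1))e^{-\lambda(x-\lambda)}. \tag{A.4}$$
The substitution $y=\lambda(x-\lambda)$ gives
$$\int_I\frac{\min(1,L)^2}{1+L}\,dx=\frac{1+o(1)}{\lambda}\left[\int_{-\infty}^0\frac{dy}{1+e^{-y}}+\int_0^\infty\frac{e^{-2y}\,dy}{1+e^{-y}}\right]=\frac{1+o(1)}\lambda, \tag{A.5}$$
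because the two integrals equal $\log2$ and $1-\log2$.

The quantity $S(1(x>\lambda)-k^*)^2$ equals $\alpha/(1+L+\beta/\alpha)$ for $x\le\lambda$. For $x>\lambda$ it equals $\alpha(L+\beta/\alpha)^2/(1+L+\beta/\alpha)$. Since $wW/\lambda=o(1/\lambda)$, equations (A.4) and (A.5) yield
$$\int_IS\,(1(x>\lambda)-k^*)^2\,dx=(1+o(1))\,\lambda\phi(\mu-\lambda). \tag{A.6}$$

Finally, $R(h_\lambda,\mu)=1+E_\mu[(\mu^2-Z^2)1(|X|\le\lambda)]$ for every $\mu$. For $|z|\le W$, we have $E[Z^21(Z\le z)]=\Phi(z)-z\phi(z)=O(W^2)\Phi(z)$. Hence
$$R(h_\lambda,\mu)=1+(1+o(1))\lambda^2\Phi(\lambda-\mu)\qquad\text{for }|\mu-\lambda|\le W. \tag{A.7}$$

**Lemma A.2.** *Suppose $R(m,0)=R(h_\lambda,0)$, and let $\Delta(\mu)=R(h_\lambda,\mu)-R(m,\mu)$.*

*(a) For $0\le\mu\le\lambda-W$, $\ \Delta(\mu)\le\eta R(h_\lambda,\mu)$.*

*(b) For $|\mu-\lambda|\le W$, $\ \Delta(\mu)\le(1+o(1))\lambda\phi(\mu-\lambda)+\eta+1$. If $m\in\mathcal M$, the final $1$ can be replaced by $O(\lambda^{-2})R(h_\lambda,\mu)$.*

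*(c) For $\mu\ge\lambda+W$, $\ R(h_\lambda,\mu)\le1+\mu^2\Phi(\lambda-\mu)$. Both the supremum and the integral of the last term over this range are $\eta$.*

**Proof.** (a) Let $N=R(h_\lambda,0)=2\lambda\phi(\lambda)+2\Phi(-\lambda)$. Since $\mu E_\mu[h_\lambda]\ge0$,
$$\Delta(\mu)\le(E_\mu[h_\lambda^2]-N)+(N-E_\mu[m^2])+2\mu E_\mu[m].$$
We show that each term is at most $\eta\mu^2$. Let $0\le u\le\lambda-W$, so that $|u+Z|>\lambda$ implies $|Z|>W$.

The function $u\mapsto E_u[h_\lambda^2]$ has value $N$ and derivative zero at the origin. Its second derivative is $E_u[h_\lambda^2(Z^2-1)]=\eta$. This bounds the first term. By (A.3), the second term is at most $N\mu^2/2$.

For the third term, bound the likelihood ratio on $|X|\le\lambda$ and use $|m(x)|\le|x|$ elsewhere:
$$E_u[m^2]\le Ne^{u\lambda-u^2/2}+E_u[h_\lambda^2]\le O(\lambda)e^{-W^2/2}+\eta=\eta .$$
Thus $\partial_uE_u[m]=E_u[mZ]=\eta$, while $E_0[m]=0$. This bounds the third term. The claim follows because $R(h_\lambda,\mu)\ge\mu^2P_\mu(|X|\le\lambda)\ge(1-\eta)\mu^2$.

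(b) Because the risks at zero agree,
$$\Delta(\mu)=\int_0^\infty[Q_x(1(x>\lambda))-Q_x(\kappa(x))]\,dx.$$
On $(0,\lambda-w)$ the integrand is at most $\alpha^2/S\le\alpha/L(\lambda-w)$. This range contributes at most $\mu^2/L(\lambda-w)=\eta$. The contribution of $I$ is bounded by (A.6). With $b=\lambda+w$, the contribution of $(b,\infty)$ is at most
$$\int_b^\infty L\alpha+B(b)-F(b)\le\mu^2L(b)+B(b)-F(b)=\eta+B(b)-F(b).$$
Lemma A.1(a) gives the first claim.

For the second claim, use Lemma A.1(b). Let $P=P_\mu(|X|>b)\ge\Phi(\mu-b)$. Then $T(b)\ge b^2P$ and $B(b)\le2b\phi(b-\mu)+P$. Also $\phi(z)^2=\operatorname{cov}(Z,1(Z>z))^2\le\Phi(z)\Phi(-z)$. Therefore
$$\frac{B(b)^2}{T(b)}\le8\Phi(b-\mu)+\frac2{b^2}.$$
Since $wW\to0$, we have $\Phi(b-\mu)=(1+o(1))\Phi(\lambda-\mu)$. By (A.7), the right side is $O(\lambda^{-2})R(h_\lambda,\mu)$.

(c) This follows from the identity preceding (A.7) and the normal tail bound. $\square$

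### A.3 Proofs

**Proof of Theorem 1.** Write $\kappa=\kappa(|X|)$. Outside the null event $|X|=\Lambda$, the rule keeps $X$ exactly when $\kappa>U$. Given $X$, this has probability $p=\min\{1,(2\kappa-\frac12)_+\}$.

Let $q$ equal $2\kappa^2$, $2(\kappa-\frac12)^2$ or $2(1-\kappa)^2$, according as $\kappa<\frac14$, $\frac14\le\kappa\le\frac34$ or $\kappa>\frac34$. Expanding in each of the three cases gives
$$2(\kappa X-\mu)^2-\big[pZ^2+(1-p)\mu^2\big]=qX^2+(1-4\kappa)_+\,\mu X+(4\kappa-3)_+\,XZ-\mu Z .$$
The left side has expectation $2R(m,\mu)-E_U[R(h_\Lambda,\mu)]$. On the right, the first term is nonnegative and the last has mean zero.

If $f$ is the density of $Z$, the second term has expectation
$$\int_0^\infty(1-4\kappa(x))_+\,x\,\mu\,[f(x-\mu)-f(x+\mu)]\,dx\ge0,$$
by symmetry and unimodality. For the third term, $\psi(x)=(4\kappa(|x|)-3)_+\,x$ is nondecreasing on $\mathbb R$. Hence
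$$E[Z\psi(\mu+Z)]=E[Z\{\psi(\mu+Z)-\psi(\mu)\}]\ge0 .$$
This proves (1). Integrating over $\pi$ gives $R_{PT}(\pi)\le E_U[\bar R(h_\Lambda,\pi)]\le2\bar R(m,\pi)$ for every $m\in\mathcal M$.

For $\pi=N(0,1)$ and standard normal noise, $\bar R(m,\pi)=\frac12+E[(m(X)-X/2)^2]$, so $R_{\mathcal M}=\frac12$. Since $(h_\lambda(x)-x/2)^2=x^2/4$ and $E[X^2]=2$, every pretest has risk one. $\square$

**Proof of Theorem 2.**

*Step 1: small integrated risk implies small risk at zero.* Let $m$ be as in Section A.1. Suppose $\bar R(m,\pi)\le2r$ and $\pi(\mu^2\le Kr)\ge\frac12$, where $K$ is an absolute constant. By (A.3),
$$R(m,\mu)\ge\tfrac12E_\mu[m^2]-\mu^2\ge\tfrac12e^{-\mu^2/2}R(m,0)-\mu^2 .$$
It follows that $R(m,0)=O(r)$. If $R(m,0)=0$, then $m=h_\infty$ almost everywhere, and so $R_{PT}(\pi)\le\bar R(m,\pi)$. Otherwise $R(m,0)=R(h_\lambda,0)$ for a finite $\lambda$, and
$$\lambda^2\ge(2-o(1))\log(1/r). \tag{A.8}$$

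*Step 2: upper bound in (i).* Let $d_0=2\sqrt{\log\lambda}$. The ratio
$$\frac{\lambda\phi(d)}{1+\lambda^2\Phi(-d)}$$
is at most $(1+d_0)/\lambda$ for $d\le d_0$. For $d>d_0$ it is at most $\lambda\phi(d_0)\le1/\lambda$. Together with (A.7) and Lemma A.2(b), this proves (2) for $|\mu-\lambda|\le W$. Lemma A.2(a) covers smaller $\mu\ge0$. For larger $\mu$, Lemmas A.1(b) and A.2(c) give $R(m,\mu)\ge1-\lambda^{-2}$ and $R(h_\lambda,\mu)\le1+\eta$. Thus (2) holds.

Now let $R_{\mathcal M}(\pi)\le r$, and take any $m\in\mathcal M$ with $\bar R(m,\pi)\le2r$. Lemma A.1(b) gives $\int\mu^2/(1+\mu^2)\,d\pi\le2r$, so Step 1 applies by Markov's inequality. Integrate (2) over $\pi$, use (A.8), and let $\bar R(m,\pi)$ approach $R_{\mathcal M}(\pi)$.

*Step 3: lower bound in (i).* Given a large $\lambda$, define $d$ by $\lambda^2\Phi(-d)=\log\lambda$. Then
$$d=(2+o(1))\sqrt{\log\lambda},\qquad \lambda\phi(d)=(1+o(1))\,\frac{d\log\lambda}{\lambda}.$$
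Use the notation of Section A.2 with $\mu=\lambda+d$. Let $\pi=(1-\varepsilon)\delta_0+\varepsilon\delta_\mu$, where $(1-\varepsilon)/\varepsilon=\nu$. Then $\bar R(m,\pi)=\varepsilon\int Q_x(\kappa(x))\,dx$. Since $\nu=(1+o(1))\phi(d)/(2\phi(\lambda))$, equation (A.7) gives
$$\bar R(h_\lambda,\pi)=(1+o(1))\,\varepsilon\log\lambda=e^{-(1+o(1))\lambda^2/2}. \tag{A.9}$$

Let $\kappa$ equal $1/(1+L)$ on $I$, zero to the left of $I$, and one to the right. This defines some $m\in\mathcal M$. On $I$ we have $S(\kappa-k^*)^2=O(W^2/\lambda^2)\alpha$. By (A.4) and (A.6),
$$\bar R(h_\lambda,\pi)-\bar R(m,\pi)=(1+o(1))\,\varepsilon\lambda\phi(d).$$

It remains to show that no other threshold $s$ closes this gap. We have
$$\bar R(h_s,\pi)-\bar R(h_\lambda,\pi)=\varepsilon\int_\lambda^s\alpha\,(1-L-\beta/\alpha)\,dx .$$
To the left of $I$ the integrand is negative, because $L>2$ and $\beta/\alpha>-1$. On $(\lambda+w,3\mu/2]$ it is positive, because $L=o(1)$ and $\beta/\alpha\le\frac12+o(1)$. On $I$, the term $1-L$ has the sign of $x-\lambda$, and $\int_I|\beta|=o(\lambda\phi(d))$. For $s>3\mu/2$, we have $\bar R(h_s,\pi)\ge\varepsilon\mu^2/2>\bar R(h_\lambda,\pi)$.

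Thus $R_{PT}(\pi)\ge\bar R(h_\lambda,\pi)-o(\varepsilon\lambda\phi(d))$, and
$$R_{PT}(\pi)/R_{\mathcal M}(\pi)\ge1+(1+o(1))\,d/\lambda .$$
Here $R_{\mathcal M}(\pi)>0$ by Lemma A.1(b). By (A.9), we can arrange $R_{\mathcal M}(\pi)\le r$ with $\lambda^2=(2+o(1))\log(1/r)$. This proves (i).

*Step 4: upper bound in (ii).* Let $\pi\in\mathcal U$ have $v(\pi)\le r$, and put $m=m^*_\pi$. Then $m$ is odd, and nonnegative on $[0,\infty)$. Also $m(x)=x+f'(x)/f(x)$, where $f$ is the marginal density of $X$. This density is a mixture of $\phi$ and the functions $[\Phi(x+a)-\Phi(x-a)]/(2a)$, so it is nonincreasing on $[0,\infty)$. Hence $0\le\kappa\le1$.

We use the van Trees inequality (Gill and Levit, 1995). For a compactly supported Lipschitz weight $g\ge0$, it states that
$$\int R(m,\mu)g(\mu)\,d\mu\ge\frac{(\int g)^2}{\int g+\int g'^2/g}.$$
Take first $g=(1-|\mu|/a)_+^2$, and then $g=\min\{1,\operatorname{dist}(\mu,[b,a]^c)\}^2$ for $b<a$. This gives
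$$\frac1{2a}\int_{-a}^aR(m,\mu)\,d\mu\ge\frac{a^2}{3a^2+36},\qquad \int_b^aR(m,\mu)\,d\mu\ge a-b-10. \tag{A.10}$$
The first bound and Markov's inequality for the mixing distribution of $a$ show that Step 1 applies. With $\lambda$ from that step, we claim that
$$\int_0^a\Delta(\mu)\,d\mu\le\frac{3+o(1)}{\lambda^2}\int_0^aR(h_\lambda,\mu)\,d\mu\qquad\text{uniformly in }a>0 .$$

For $a\le\lambda-W$ this follows from Lemma A.2(a). For larger $a$, the integral on the right is at least $(1-o(1))\lambda^3/3$. On the left, the range $\mu\le\lambda-W$ contributes at most $\eta$. The range $|\mu-\lambda|\le W$ contributes at most $(1+o(1))\lambda+O(W)$, by Lemma A.2(b). The remaining range contributes at most $10+\eta$, by Lemma A.2(c) and (A.10). This proves the claim.

Divide by $a$ and mix over $a$, noting that $\Delta(0)=0$. We obtain $v(\pi)\ge(1-(3+o(1))\lambda^{-2})\bar R(h_\lambda,\pi)$. Now apply (A.8).

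*Step 5: lower bound in (ii).* Let $\pi=(1-\varepsilon)\delta_0+\varepsilon\,\mathrm{Unif}[-2\lambda,2\lambda]$, with $\varepsilon$ chosen so that
$$\gamma:=\frac{\varepsilon}{4\lambda}=(1-\varepsilon)\phi(\lambda).$$
In this step let $L(x)=\phi(x)/\phi(\lambda)$. On $I$ we again have $L=(1+o(1))e^{-\lambda(x-\lambda)}$, so (A.5) holds.

On $I$, the marginal density is $f=\gamma(1+L+\eta)$. The shrinkage factor of $m^*_\pi$ there is $\kappa^*=(1+\eta)/(1+L+\eta)$. For every threshold $s$,
$$\bar R(h_s,\pi)-v(\pi)=\int(h_s-m^*_\pi)^2f\ge2\int_I\min(\kappa^*,1-\kappa^*)^2x^2f\,dx=(2+o(1))\gamma\lambda .$$
Using $R(h_\lambda,\mu)\le1+\mu^2$ up to $\lambda+W$, and Lemma A.2(c) beyond it,
$$0<v(\pi)\le\bar R(h_\lambda,\pi)\le(2+o(1))\gamma\lambda^3/3=e^{-(1+o(1))\lambda^2/2}.$$
Hence $R_{PT}(\pi)/v(\pi)\ge1+(3+o(1))/\lambda^2$. We can arrange $v(\pi)\le r$ with $\lambda^2=(2+o(1))\log(1/r)$, which proves (ii). $\square$

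**Proof of Theorem 3.** Let $t=\sqrt{2\log(1/r)}$, and let $\Psi(r)$ be the supremum in the theorem. We show that $\Psi(r)/(rt^2)\to c^2$. Fix $\delta\in(0,1)$.

*Upper bound.* Assume $c<\infty$ and $R_{PT}(\pi)\le r$. Choose $s$ with $\bar R(h_s,\pi)\le(1+\delta)r$, and let $\lambda=\min(s,t)$. We claim that
$$P_\pi(|X|>\lambda)\le(1+\delta+o(1))r,\qquad \bar R(h_\lambda,\pi)=O(tr). \tag{A.11}$$
If $\lambda=s$, this follows from (A.2), in which all terms are nonnegative.

Suppose $\lambda=t<s$. As functions of $\mu$, both $P_\mu(|X|>t)$ and $\phi(t-\mu)+\phi(t+\mu)$ are even and bounded by one. Their second derivatives are also bounded by one. Each therefore exceeds its value at zero by at most $\min(\mu^2,1)$, whose mean under $\pi$ is at most $r$ by Lemma A.1(c). The values at zero are $o(r)$ and $O(r)$, respectively. Also $\int_0^t\alpha\le R(h_s,\mu)$. Equation (A.2) now gives (A.11).

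For almost every $x$, $|m(x,\lambda)-h_\lambda(x)|\le c\lambda\,1(|x|>\lambda)$. By Minkowski's inequality,
$$\sqrt{R_m(\pi)}\le O(\sqrt{tr})+ct\sqrt{(1+\delta+o(1))r}.$$
Letting $r\to0$ and then $\delta\to0$ gives $\limsup\Psi(r)/(rt^2)\le c^2$.

*Lower bound.* Fix $x_0>1$. Let $a=x_0t$, $\varepsilon=(1-\delta)r$ and $\pi=(1-\varepsilon)\delta_0+\varepsilon\delta_a$. Pretest with threshold $(t+a)/2$ has risk $o(r)$ at zero and $1+o(1)$ at $a$. So $R_{PT}(\pi)\le r$ for small $r$.

First suppose that $\kappa$ has threshold one. Fix $y>1$, take $\rho\in(y^{-1/2},1)$, and set $x_0=\rho^2y$. If $\lambda\le\rho t$, the risk at zero is at least
$$\kappa(\rho^{-1/2})^2\,E[Z^21(|Z|>\sqrt\rho\,t)]=r^{\rho+o(1)},$$
which is of larger order than $rt^2$. If $\lambda>\rho t$, then $m(X,\lambda)\le\kappa(y)a/\rho$ on the event $0\le X\le a/\rho$. At $\mu=a$, this event has probability tending to one. Hence
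$$\liminf\frac{\Psi(r)}{rt^2}\ge(1-\delta)\,\rho^4y^2\,(1-\kappa(y)/\rho)_+^2 .$$
Let $\rho\to1$ and $\delta\to0$, and take the supremum over $y$. The result is $c^2$.

Now suppose that $\kappa>0$ on $(0,\infty)$. Choose $K$ with $\kappa(2x_0/K)\le\frac14$. If $\lambda\le Kt$, the risk at zero is at least
$$\kappa(1/(2K))^2\,E[Z^21(|Z|>t/2)]=r^{1/4+o(1)}.$$
If $\lambda>Kt$, then $m(X,\lambda)\le a/2$ on $0\le X\le2a$. The lower limit is therefore at least $(1-\delta)x_0^2/4$, and $x_0$ is arbitrary.

Finally, $c=0$ holds only if $\kappa(x)=1(x>1)$ for all $x\ne1$. The last assertion of the theorem follows from Theorem 1 and $R_{\mathcal M}\le R_{PT}$. $\square$

**Proof of Theorem 4.** *Pretest.* Theorem 1 gives $R_{PT}-R_{\min}\le R_{PT}/2\le\frac12$, with equality at $N(0,1)$.

*Ridge.* We have $R_R=s/(1+s)$, where $s=\int\mu^2d\pi$ and the ratio is one if $s=\infty$. Let $\pi_{\varepsilon,a}=(1-\varepsilon)\delta_0+\varepsilon\delta_a$. As $a\to\infty$, $R_R\to1$. Also $R_{PT}\to\varepsilon$, by Lemma A.1(c) and the choice of threshold $a/2$. Now let $\varepsilon\to0$.

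*Lasso, upper bound.* Write $\ell(\lambda,\mu)=R(m_L(\cdot,\lambda),\mu)$. Differentiation gives the familiar formula $\partial_\mu\ell=2\mu P_\mu(|X|\le\lambda)$. So $\ell$ is nondecreasing and concave in $\mu^2$, with slope $P_\mu(|X|\le\lambda)\le1$ and limit $1+\lambda^2$. Since $\ell(\lambda_0,0)=\lambda_0^2$,
$$\ell(\lambda_0,\mu)\le\lambda_0^2+\min(\mu^2,1).$$
By Lemma A.1(c), $R_L-R_{PT}\le\lambda_0^2$.

Next we show that $R_L-R_R\le\frac13<\lambda_0^2$. For $s\le\frac34$ or $s\ge2$, this follows from $R_L\le\min(s,1)$. For the remaining range, direct evaluation gives
$$\ell(\tfrac12,1)=\tfrac54-\tfrac14P+\tfrac12\phi(\tfrac32)-\tfrac32\phi(\tfrac12)<0.73,\qquad P=\Phi(-\tfrac12)-\Phi(-\tfrac32)<\tfrac14 .$$
The tangent line at $\mu^2=1$ has slope $P$, so $R_L\le0.73+(s-1)_+/4$. This bound minus $s/(1+s)$ is convex in $s$. It is below $\frac13$ at $s=\frac34$ and at $s=2$, and hence in between.

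*Lasso, lower bound.* As $a\to\infty$, $\ell(\lambda,a)\to1+\lambda^2$ uniformly on bounded sets of $\lambda$. The event $X\le a$ shows that $\ell(\lambda,a)\ge\min(\lambda,a)^2/2$, which rules out large $\lambda$. Therefore
$$R_L(\pi_{\varepsilon,a})-R_{PT}(\pi_{\varepsilon,a})\to\min_\lambda\{(1-\varepsilon)\ell(\lambda,0)+\varepsilon\lambda^2\}.$$
The function $\ell(\lambda,0)=E[(|Z|-\lambda)_+^2]$ is convex with negative derivative. We can thus choose $\varepsilon\in(0,1)$ so that $\lambda_0$ is the minimizer. The minimum is then $\lambda_0^2$. $\square$

**Proof of Corollary 1.** Condition on $X_{-i}$ and apply (1). $\square$

**Proof of Proposition 1.** For a random vector $V$, let $\|V\|^2=n^{-1}\sum_iE[V_i^2]$. Apply functions to $X$ coordinatewise. For any fixed $\lambda$, the definition of $\hat\lambda$ and two uses of the triangle inequality give
$$\|h_{\hat\lambda}(X)-m^*_\pi(X)\|\le\|h_\lambda(X)-m^*_\pi(X)\|+2\delta .$$
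Since $m^*_\pi(X_i)=E[\mu_i\mid X_1,\dots,X_n]$, any estimator $\hat\mu$ has risk $v(\pi)+\|\hat\mu-m_\pi^*(X)\|^2$. Use $\sqrt{v+(e+2\delta)^2}\le\sqrt{v+e^2}+2\delta$ with $e=\|h_\lambda(X)-m^*_\pi(X)\|$, and take the infimum over $\lambda$. $\square$

**Proof of Proposition 2.** *Upper bound.* Let $C=1/\cos^2\theta$. Given $m\in\mathcal M$, put $u=2\kappa(|X|)-1$, so that
$$(\kappa X-\mu)^2=(1+u^2)X^2/4+u(X^2/2-\mu X)-\mu Z .$$
Let $\bar y$ be $Cu$ truncated to $[-1,1]=[y_J,y_1]$. Round $\bar y$ without bias to one of its two neighbors among the $y_j$, using a single independent uniform variable. Call the result $Y$. For each value of the uniform variable, $(1+Y)/2$ is a nondecreasing function of $|X|$ with values in $A$.

Averaging over the rounding, $C$ times the loss of $m$ exceeds the loss of the rounded rule by
$$(Cu^2+C-1-E[Y^2\mid X])\,X^2/4+(Cu-\bar y)(X^2/2-\mu X)-(C-1)\mu Z .$$
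The last term has mean zero. The first two simplify as follows.

- If $Cu\in[y_{j+1},y_j]$, then $E[Y^2\mid X]=(y_j+y_{j+1})Cu-y_jy_{j+1}$. Here $y_j+y_{j+1}=2\cos(2j\theta)$ and $y_jy_{j+1}=C(\cos^2(2j\theta)-\sin^2\theta)$. The two terms sum to $C(u-\cos(2j\theta))^2X^2/4$.
- If $Cu>1$, they sum to $C(u-1)^2X^2/4+(Cu-1)XZ$.
- If $Cu<-1$, they sum to $C(u+1)^2X^2/4+(-Cu-1)\mu X$.

Both $(Cu-1)_+XZ$ and $(-Cu-1)_+\mu X$ have nonnegative means, as in the proof of Theorem 1. Hence $R_A\le CR_{\mathcal M}$.

*Lower bound.* For $\omega\in(0^\circ,180^\circ)$, let $\pi=N(0,s)$ with $s/(1+s)=(1+\cos\omega)/2$. The posterior mean is linear and belongs to $\mathcal M$. For any $A$,
$$\frac{R_A(\pi)}{R_{\mathcal M}(\pi)}=1+\min_{y\in2A-1}\frac{(y-\cos\omega)^2}{\sin^2\omega}.$$
Suppose this is at most $1/\cos^2\xi$ for all $\omega$, where $0^\circ\le\xi<90^\circ$. Then for each $\omega$ there is a $y\in2A-1$ with
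$$\cos(\omega+\xi)\le y\cos\xi\le\cos(\omega-\xi).$$
This implies $|\omega-\arccos(y\cos\xi)|\le\xi$. So $J$ intervals of length $2\xi$ cover $(0^\circ,180^\circ)$, and $\xi\ge\theta$. $\square$

## References

Abadie, A. and M. Kasy (2017). The risk of machine learning. arXiv:1703.10935.

Brown, L. D. and M. G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24.

Carvalho, C. M., N. G. Polson and J. G. Scott (2010). The horseshoe estimator for sparse signals. *Biometrika* 97.

Cover, T. M. and P. E. Hart (1967). Nearest neighbor pattern classification. *IEEE Transactions on Information Theory* 13.

Dhillon, P. S., D. P. Foster, S. M. Kakade and L. H. Ungar (2013). A risk comparison of ordinary least squares vs ridge regression. *Journal of Machine Learning Research* 14.

Donoho, D. L. and I. M. Johnstone (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.

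Droge, B. (1998). Minimax regret analysis of orthogonal series regression estimation: selection versus shrinkage. *Biometrika* 85.

Fan, J. and R. Li (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* 96.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Guo, Y., H. Weng and A. Maleki (2022). Signal-to-noise ratio aware minimaxity and higher-order asymptotics. arXiv:2211.05954.

Jiang, W. and C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics* 37.

Jiang, W. and C.-H. Zhang (2013). Adaptive threshold estimation by FDR. arXiv:1312.7840.

Johnson, K. D., D. Lin, L. H. Ungar, D. P. Foster and R. A. Stine (2015). A risk ratio comparison of $l_0$ and $l_1$ penalized regression. arXiv:1510.06319.

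Kim, J., H. Fu, P. Bartlett, J. D. Lee and J. Wu (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

Leeb, H. and B. M. Pötscher (2005). Model selection and inference: facts and fiction. *Econometric Theory* 21.

Peng, J. and Y. Yang (2022). On improvability of model selection by model averaging. *Journal of Econometrics* 229.

Xu, W. and X. Zhang (2022). From model selection to model averaging: a comparison for nested linear models. arXiv:2202.11978.
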